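\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\Etrc}{E_{\mathrm{trc,GLD}}}
\newcommand{\Er}{E_{\mathrm{r,GLD}}}
\newcommand{\Emap}{E_{\mathrm{r,MAP}}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}

\begin{document}
\title{A Second-Moment Derivation of the Error Exponent of\\ Typical Semi-Deterministic Slepian--Wolf Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
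\maketitle

\begin{abstract}
Tamir and Merhav gave a single-letter formula for the error exponent of the typical random code in the semi-deterministic Slepian--Wolf ensemble, under generalized likelihood decoding. We give a short proof in their setting: a memoryless source with finite alphabets, a continuous rate function, and a continuous real-valued decoding metric. After a truncation of the metric ratios, one variance bound shows that the error probability of most codes is within a subexponential factor of the ensemble average. The formula requires two non-degeneracy conditions, which hold, for example, at every fixed rate below the logarithm of the source's support size. We prove that these conditions are necessary as well as sufficient, so the proof covers every case in which the formula is true. Under the same conditions, the typical and the random binning exponents coincide for every continuous real-valued metric.
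\end{abstract}

\section{Introduction}

Two error exponents are associated with an ensemble of codes $\calB_n$ of blocklength $n$ and error probability $\Pe(\calB_n)$. The random coding (or random binning) exponent is
\begin{align}\label{DEF_r}
\EE_{\mathrm r}=\lim_{n\to\infty}\left\{-\tfrac1n\log\Exp[\Pe(\calB_n)]\right\},
\end{align}
and the exponent of the typical random code (TRC) is
\begin{align}\label{DEF_trc}
\EE_{\mathrm{trc}}=\lim_{n\to\infty}\left\{-\tfrac1n\Exp[\log\Pe(\calB_n)]\right\}.
\end{align}
The second is usually harder to compute, because the logarithm prevents us from averaging the error events one at a time.

In channel coding, Barg and Forney \cite{BF} found the TRC exponent of the binary symmetric channel. Merhav \cite{M18} found it for fixed composition codes over discrete memoryless channels with the generalized likelihood decoder (GLD) of \cite{M17}. Concentration around the TRC exponent is the subject of \cite{TMWG} and \cite{TCFG}, and lower bounds in the dual domain appear in \cite{CGF}.

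For source coding with decoder side information \cite{SW}, Tamir and Merhav \cite{TM} studied the semi-deterministic (SD) ensemble, whose fixed-rate version is due to Oohama and Han \cite{OH}. It bins large type classes at random and encodes small ones injectively. Their main result \cite[Theorem 2]{TM} is a formula for the TRC exponent under the GLD. Their proof \cite[Appendices B and C]{TM}, the only one we know of, adapts that of \cite{M18}. One direction combines fractional moments of dependent type class enumerators with a double-exponential bound on the lower tail of the GLD's denominator. The other constructs a set of good codes, using estimates on the enumerators and on the upper tail of the denominator.

This paper replaces both directions by a comparison of $\Pe(\calB_n)$ with one deterministic number. The model is that of \cite{TM}: finite alphabets, a memoryless source, a continuous rate function, and a continuous real-valued metric. The results are the following:
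\begin{enumerate}
\item Theorem \ref{Thm_identity} shows that the single-letter expressions of \cite{TM} for the two exponents are equal for every such metric. In \cite{TM}, this is shown for linear metrics and for decoders based on the conditional entropy.
\item Theorem \ref{Thm_main} is the TRC formula. Its proof uses the inequality $x/(1+x)\ge x-x^2$, the pairwise independence of bin collisions, and the method of types. It needs no fractional moments, binomial tail estimates, or results from \cite{TM}. The formula is stated in \cite{TM} for every rate function, but it fails for some degenerate ones. We prove it under two conditions and show that both are necessary.
\item Theorem \ref{Thm_universal} recovers the universal decoding result \cite[Theorem 4]{TM} as a short consequence, for strictly positive sources and regular rate functions (defined in Section \ref{SEC4}).
\end{enumerate}

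Section 2 fixes the notation. Section 3 describes the model, the formula of \cite{TM}, and the earlier ideas that we use. Section \ref{SEC4} states and discusses the results, which are proved in the appendices.

\section{Notation Conventions}

Sequences of length $n$ are written in boldface. The type of $\bu$ is $\hat P_{\bu}$, the joint type of $(\bu,\bv)$ is $\hat P_{\bu\bv}$, and a type of length-$n$ sequences is called an $n$-type. Type classes are written $\calT(\bu)$ or $\calT(Q_U)$. An information measure carries its distribution as a subscript, as in $H_Q(U|V)$, and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence. Distances between distributions are in the $\ell_1$ norm. Logarithms are natural, $[t]_+=\max\{0,t\}$, $\min\emptyset=\infty$, and $\max\emptyset=-\infty$. We write $a_n\doteq b_n$ if $\frac1n\log(a_n/b_n)\to0$, uniformly in any sequences or types on which the two sides depend.

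We use the following facts from the method of types \cite{C98}. An alphabet of size $d$ has at most $(n+1)^{d-1}$ $n$-types, and
\begin{align}\label{TypeSize}
(n+1)^{1-d}e^{nH_Q(U)}\le|\calT(Q_U)|\le e^{nH_Q(U)}.
\end{align}
Let $Q$ be a joint $n$-type. Up to polynomial factors, its class has probability $e^{-nD(Q\|P)}$ under a memoryless source $P$, and for each $\bv\in\calT(Q_V)$ there are $e^{nH_Q(U|V)}$ sequences $\bu$ with $\hat P_{\bu\bv}=Q$.

\section{Problem Formulation and Background}

\subsection{Problem Formulation}

A memoryless source $P=P_{UV}$ on a finite alphabet $\calU\times\calV$ emits $(\bu,\bv)$. The encoder sees $\bu$ and the decoder sees $\bv$. Letters with $P_U(u)=0$ affect neither the error probability nor the exponent formulas below, so we delete them. The joint distribution may still have zeros.

A \emph{rate function} $R(\cdot)$ is a continuous nonnegative function on the distributions over $\calU$. The class $\calT(Q_U)$ is given $M(Q_U)=\lceil e^{nR(Q_U)}\rceil$ bins. Let
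\begin{align}
\calA=\{Q_U:~H_Q(U)\ge R(Q_U)\}.
\end{align}
In the SD ensemble, each sequence $\bu$ with $\hat P_{\bu}\in\calA$ receives an independent, uniformly distributed bin label $\calB(\bu)$. All other classes are labeled injectively.

The decoder is told the type and the label of $\bu$. Among the sequences $\bu'$ with this type and label, the GLD draws its estimate with probability proportional to $\exp\{nf(\hat P_{\bu'\bv})\}$. The \emph{metric} $f$ is a continuous real-valued function on the distributions over $\calU\times\calV$.

Injectively labeled classes and singleton classes cause no errors. Accordingly, let $\calA_n$ be the set of $n$-types in $\calA$ with positive entropy, and let $\calS_n$ be the union of their classes. For $\bu\in\calS_n$ and $\bu'\in\calT(\bu)$, define the collision indicator and the metric ratio
\begin{align}
I(\bu,\bu')=\mathbf 1\{\calB(\bu')=\calB(\bu)\},\qquad
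r(\bu,\bu',\bv)=\exp\{n[f(\hat P_{\bu'\bv})-f(\hat P_{\bu\bv})]\}.
\end{align}
The error probability of the code is then
\begin{align}\label{DEF_Pe}
\Pe(\calB_n)=\sum_{\bu\in\calS_n}\sum_{\bv}P(\bu,\bv)\frac{Z(\bu,\bv)}{1+Z(\bu,\bv)},\qquad
Z(\bu,\bv)=\sum_{\bu'\in\calT(\bu)\setminus\{\bu\}}r(\bu,\bu',\bv)I(\bu,\bu').
\end{align}
Our objective is to evaluate \eqref{DEF_trc} for this ensemble. The dependence of the exponents on $R(\cdot)$ and $f$ is suppressed.

\subsection{Background}

The formula of Tamir and Merhav is as follows. Let
\begin{align}\label{DEF_gamma}
\gamma(Q_U,Q_V)=\max_{\tilde Q}\left\{f(\tilde Q)+H_{\tilde Q}(U|V)-R(Q_U)\right\},
\end{align}
where $\tilde Q$ ranges over the distributions with marginals $Q_U$ and $Q_V$ that satisfy $H_{\tilde Q}(U|V)\ge R(Q_U)$. Let
\begin{align}
\Psi(Q_{UU'V})=\left[\max\{f(Q_{UV}),\gamma(Q_U,Q_V)\}-f(Q_{U'V})\right]_+,
\end{align}
and
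\begin{align}\label{DEF_Etrc}
\Etrc=\min_{\{Q_{UU'V}:~Q_{U'}=Q_U\in\calA\}}\left\{\Psi(Q_{UU'V})-H_Q(U,U',V)-\Exp_Q[\log P(U,V)]+R(Q_U)\right\}.
\end{align}
These are \cite[eqs.\ (25)--(28)]{TM}, with the two nested minima merged. The assertion of \cite[Theorem 2]{TM} is that $\EE_{\mathrm{trc}}=\Etrc$.

Several ingredients of our proof come from earlier work. Truncated union bounds are standard for ensemble averages \cite{PPV}, and the average error probability of mismatched and generalized likelihood decoders was analyzed in \cite{SMG} and \cite{M17}. Chebyshev's inequality is applied to collision counts in \cite[Appendix B]{TM}, following \cite{M18}. Subtracting a second-order term and controlling it by Markov's inequality is a classical Bonferroni argument, used for typical-code exponents of soft covering in \cite{M26}; de Caen's inequality has a similar role in \cite{TCFG}. The Markov coupling and the use of the maximizer of \eqref{DEF_gamma} in our Appendix A come from \cite[Appendix D]{TM}. What we add is a truncation and rescaling under which the second-moment argument applies to the whole of \eqref{DEF_Pe} at once.

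\section{Error Exponents and Universal Decoding}\label{SEC4}

Let $\calQ$ be the set of pairs $(Q,Q')$ of distributions on $\calU\times\calV$ such that $Q'_U=Q_U$, $Q'_V=Q_V$, and $Q$ vanishes wherever $P$ does. This set is compact, and the function
\begin{align}\label{DEF_J}
J(Q,Q')=D(Q\|P)+\left[R(Q_U)-H_{Q'}(U|V)+[f(Q)-f(Q')]_+\right]_+
\end{align}
is continuous on it. Define
\begin{align}\label{DEF_Er}
\Er=\min_{\{(Q,Q')\in\calQ:~Q_U\in\calA\}}J(Q,Q').
\end{align}
This is the random binning expression \cite[eqs.\ (22)--(23)]{TM}, with the constraint $Q'_U=Q_U$ made explicit as in \cite[Appendix D]{TM}. Our first result is proved in Appendix A.

\begin{theorem}\label{Thm_identity}
For every rate function and every continuous real-valued metric, $\Etrc=\Er$.
\end{theorem}

If $\calA$ is empty, no code errs, and \eqref{DEF_r}, \eqref{DEF_trc} and \eqref{DEF_Etrc} are all infinite. Otherwise, \eqref{DEF_Er} is finite, and we let $\calA^*$ be the set of $U$-marginals of its minimizers. Put
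\begin{align}
\calA^+=\{Q_U:~H_Q(U)>R(Q_U)\},
\end{align}
and consider two conditions:
\begin{itemize}
\item[(C1)] For all large $n$, some $Q_U\in\calA_n$ satisfies $|\calT(Q_U)|>M(Q_U)$.
\item[(C2)] The smallest distance between a point of $\calA_n$ and a point of $\calA^*$ tends to zero as $n\to\infty$.
\end{itemize}
The main result is proved in Appendix B.

\begin{theorem}\label{Thm_main}
Consider the SD ensemble with a rate function for which $\calA\ne\emptyset$, and the GLD with a continuous real-valued metric. The limit \eqref{DEF_trc} exists and satisfies
\begin{align}\label{MAIN}
\EE_{\mathrm{trc}}=\Etrc
\end{align}
if and only if \textup{(C1)} and \textup{(C2)} hold. In that case, $\EE_{\mathrm r}$ has the same value, and $-\frac1n\log\Pe(\calB_n)$ converges to it in probability. Both conditions hold whenever $\calA^*$ meets the closure of $\calA^+$.
\end{theorem}

Call a rate function \emph{regular} if $\calA$ is the closure of $\calA^+$. For a regular rate function, \eqref{MAIN} holds for every metric. If $R(\cdot)$ is convex and $\calA^+\ne\emptyset$, then it is regular, by the concavity of $H_Q(U)-R(Q_U)$. This covers every fixed rate below $\log|\calU|$. Moreover, for any rate function, $R(\cdot)+t$ is regular for all but countably many $t\ge0$. Indeed, an exceptional $t$ is a local maximum value of $H_Q(U)-R(Q_U)$, and hence its maximum over some member of a countable base of open sets.

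Neither condition can be dropped. If $R(Q_U)=H_Q(U)$, then (C1) fails. The ensemble contains error-free codes, so $\EE_{\mathrm{trc}}=\infty$, although $\Etrc$ is finite. The difficulty caused by error-free codes is already noted in the discussion after \cite[Theorem 2]{TM}.

For (C2), let $V$ be constant and let $U$ be binary, with $p=P_U(1)<1/2$ irrational. Writing $q=Q_U(1)$, take
\begin{align}
R(Q_U)=H_Q(U)\left[1+|q-p|\left(\tfrac12-q\right)\right].
\end{align}
Then $\calA$ corresponds to $q\in\{0,p\}\cup[\frac12,1]$, condition (C1) holds, and $J$ reduces on $\calA$ to the binary divergence $D(q\|p)$. The formula gives zero, at the isolated point $q=p$, which is not a type. The true exponent is $D(\frac12\|p)>0$, by \eqref{B_finite} below.

The reason for the equality of the two exponents is the following. A randomly binned class has, up to a polynomial factor, at least as many sequences as bins. Each sequence also has many near copies in its class, which a continuous metric can hardly tell from it. Collisions between near copies are therefore numerous enough that, after truncation, no single collision carries more than an $O(1/n)$ share of the expected total. Since collisions are pairwise independent, the total concentrates. No further independence is used, so (C1) and (C2) remain sufficient if the random labels are only uniform and four-wise independent.

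We turn to universal decoding. Among the sequences with the received type and label, the maximum a posteriori (MAP) decoder maximizes $P(\bu',\bv)$, and the minimum conditional entropy (MCE) decoder minimizes the empirical conditional entropy of $\bu'$ given $\bv$. Ties are broken arbitrarily. The stochastic conditional entropy (SCE) decoder is the GLD with $f(Q)=-H_Q(U|V)$. Let
\begin{align}
\Emap=\min_{\{Q_{UV}:~Q_U\in\calA\}}\left\{D(Q_{UV}\|P)+[R(Q_U)-H_Q(U|V)]_+\right\}.
\end{align}
The following form of \cite[Theorem 4]{TM} is proved in Appendix D.

\begin{theorem}\label{Thm_universal}
If $P_{UV}$ is strictly positive and the rate function is regular, then $\EE_{\mathrm{trc}}=\EE_{\mathrm r}=\Emap$ for each of the MAP, MCE and SCE decoders.
\end{theorem}

Here, unlike in Theorem \ref{Thm_main}, some assumption on the source is needed. If $U=V$, the MAP decoder never errs, while $\Emap$ is finite whenever $\calA\neq\emptyset$.

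\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proof of Theorem \ref{Thm_identity}}

The objective in \eqref{DEF_Etrc} equals $D(Q_{UV}\|P)+R(Q_U)-H_Q(U'|U,V)+\Psi(Q_{UU'V})$. Fix the marginals $Q_{UV}$ and $Q_{U'V}$, and call them $Q$ and $Q'$. Only the conditional entropy can still vary. Its largest value is $H_{Q'}(U|V)$, attained when $U$ and $U'$ are conditionally independent given $V$. Put $h(Q')=H_{Q'}(U|V)-R(Q_U)$ and $\gamma=\gamma(Q_U,Q_V)$. Then $\Etrc$ and $\Er$ are the minima, over the same set of pairs, of $D(Q\|P)+G(Q')$ and $D(Q\|P)+G_0(Q')$, respectively, where
\begin{align}
G(Q')&=-h(Q')+[\max\{f(Q),\gamma\}-f(Q')]_+,\\
G_0(Q')&=\left[-h(Q')+[f(Q)-f(Q')]_+\right]_+.
\end{align}
We always have $G(Q')\ge0$. This is clear if $h(Q')<0$, and otherwise it follows from $\gamma\ge f(Q')+h(Q')$. Hence $G\ge G_0\ge0$. If $\gamma\le f(Q)$, then $G=[G]_+=G_0$. If $\gamma>f(Q)$, then $G$ vanishes at the maximizer of \eqref{DEF_gamma}, and so does $G_0$. In both cases $\min_{Q'}G=\min_{Q'}G_0$, which proves the theorem. \qed

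\section*{Appendix B}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proof of Theorem \ref{Thm_main}}

Let $d=|\calU|$. Until Step 5, we assume that $n\ge d^2$ and $\calA_n\neq\emptyset$. Sums over $(\bu,\bv)$ range over $\calS_n\times\calV^n$, and $M$ stands for $M(\hat P_{\bu})$.

A \emph{neighbor} of $\bu$ is a sequence in $\calT(\bu)\setminus\{\bu\}$ that differs from $\bu$ in at most $2d$ positions. By symmetry, the number $K$ of neighbors depends only on the type of $\bu$. The constraint $H_Q(U)\ge R(Q_U)$ enters through the following count, proved in Appendix C.

\begin{lemma}\label{Lem_count}
There is a constant $c>0$, depending only on $d$, such that every $\bu\in\calS_n$ satisfies $|\calT(\bu)|\min\{1,K/M\}\ge cn$. In particular, $K\ge1$.
\end{lemma}

\subsubsection*{Step 1: Truncating the Metric Ratios}

Let $\omega_n$ be the largest absolute change in $f(\hat P_{\bu\bv})$ that can result from altering at most $2d$ letters of $\bu$. By uniform continuity, $\omega_n\to0$. Put $\theta=e^{-n\omega_n}/n$. Then $\theta\le1/n$, $\theta\doteq1$, and $r(\bu,\bu',\bv)\ge\theta$ whenever $\bu'$ is a neighbor of $\bu$.

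For each $(\bu,\bv)$, omitting these arguments, define
\begin{align}
Y=\sum_{\bu'\in\calT(\bu)\setminus\{\bu\}}\min\{\theta,r(\bu,\bu',\bv)\}\,I(\bu,\bu'),\qquad
m=\min\{\theta,\Exp Y\},\qquad X=\frac{m}{\Exp Y}\,Y.
\end{align}
Note that $\Exp Y\ge\theta K/M>0$ and $\Exp X=m$. For every code,
\begin{align}\label{B_sandwich}
X-X^2\le\frac{Z}{1+Z}\le\min\left\{1,\frac Y\theta\right\}.
\end{align}
The left inequality holds because $0\le X\le Z$ and $X-X^2\le X/(1+X)$. The right one holds because either $Y=Z$ or $Y\ge\theta$. We will compare $\Pe(\calB_n)$ with the deterministic number
\begin{align}
\Phi_n=\sum_{\bu,\bv}P(\bu,\bv)\,m(\bu,\bv).
\end{align}
The right side of \eqref{B_sandwich} has mean at most $m/\theta$, so
\begin{align}\label{B_upper}
\Exp[\Pe(\calB_n)]\le\Phi_n/\theta.
\end{align}

\subsubsection*{Step 2: A Variance Bound}

The indicators $I(\bu,\bu')$, indexed by unordered pairs of distinct sequences, are pairwise independent. Indeed, given two different pairs, pick a member of the first that is not in the second. Conditionally on all labels but the label of this member, the first pair collides with probability $1/M$. Consequently, if $W$ is a linear combination of these indicators with coefficients in $[0,w]$, then
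\begin{align}\label{B_var}
\Var W\le w\,\Exp W.
\end{align}

By \eqref{B_sandwich}, $\Pe(\calB_n)\ge S_1-S_2$, where $S_i=\sum_{\bu,\bv}P(\bu,\bv)X(\bu,\bv)^i$. We apply \eqref{B_var} twice.

First, the coefficients of $X$ are at most $\theta$. Hence $\Exp[X^2]\le\theta m+m^2\le2\theta m$, and $\Exp S_2\le2\Phi_n/n$.

Second, $\Exp S_1=\Phi_n$, and the coefficient of the pair $\{\bu,\bu'\}$ in $S_1$ is at most $\theta P(\bu)+\theta P(\bu')=2\theta P(\bu)$. Keeping only the class $\calT(\bu)$ in the sum defining $\Phi_n$, and using Lemma \ref{Lem_count}, we get
\begin{align}
\Phi_n\ge|\calT(\bu)|\,P(\bu)\,\theta\min\{1,K/M\}\ge cn\,\theta P(\bu).
\end{align}
So every coefficient of $S_1$ is at most $2\Phi_n/(cn)$, and $\Var S_1\le2\Phi_n^2/(cn)$.

The inequalities of Chebyshev and Markov now give
\begin{align}\label{B_lower}
\prob\{\Pe(\calB_n)<\Phi_n/4\}\le\prob\{S_1<\Phi_n/2\}+\prob\{S_2>\Phi_n/4\}\le\frac8{cn}+\frac8n.
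\end{align}

\subsubsection*{Step 3: Evaluating $\Phi_n$}

Let
\begin{align}
\nu=\frac1M\sum_{\bu'\in\calT(\bu)}\min\{1,r(\bu,\bu',\bv)\}.
\end{align}
The terms with $\bu'\ne\bu$ contribute at most $\Exp Y/\theta$. So does the term $\bu'=\bu$, because $\Exp Y\ge\theta/M$. Thus $\Exp Y\le\nu\le2\,\Exp Y/\theta$, and $m\doteq\min\{1,\nu\}$. Let $Q=\hat P_{\bu\bv}$, and group the sequences $\bu'$ according to $Q'=\hat P_{\bu'\bv}$. This gives
\begin{align}
m\doteq\max_{Q'}\exp\left\{-n\left[R(Q_U)-H_{Q'}(U|V)+[f(Q)-f(Q')]_+\right]_+\right\},
\end{align}
where $Q'$ ranges over the $n$-types with the same marginals as $Q$. Summing over $(\bu,\bv)$ by types,
\begin{align}\label{B_types}
\Phi_n\doteq e^{-nE_n},\qquad E_n=\min\{J(Q,Q'):~(Q,Q')\in\calQ\text{ is a pair of $n$-types},~Q_U\in\calA_n\}.
\end{align}

\subsubsection*{Step 4: Averaging the Logarithm}

Suppose that $|\calT(Q_U)|>M(Q_U)$ for some $Q_U\in\calA_n$. Then in every code some $\bu\in\calS_n$ shares its bin, so that $Z(\bu,\bv)\ge e^{-2n\max|f|}$ for all $\bv$. It follows that every code satisfies
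\begin{align}
\Pe(\calB_n)\ge\tfrac12\big(\min_uP_U(u)\big)^ne^{-2n\max|f|}\ge e^{-Cn},
\end{align}
for a constant $C$. Use this bound on the exceptional event in \eqref{B_lower}. In the other direction, use Jensen's inequality and \eqref{B_upper}. We obtain
\begin{align}\label{B_chain}
-\frac1n\log\frac{\Phi_n}\theta\le-\frac1n\log\Exp[\Pe(\calB_n)]\le-\frac1n\Exp[\log\Pe(\calB_n)]\le-\frac1n\log\frac{\Phi_n}4+O\!\left(\frac1n\right).
\end{align}
By \eqref{B_types}, both ends equal $E_n+o(1)$. Therefore, under (C1),
\begin{align}\label{B_finite}
-\tfrac1n\Exp[\log\Pe(\calB_n)]=E_n+o(1).
\end{align}

\subsubsection*{Step 5: Passing from Types to Distributions}

We claim that $E_n\to\Er$ if and only if (C2) holds. If $E_n\to\Er$, then every limit point of minimizers in \eqref{B_types} is a minimizer in \eqref{DEF_Er}, and (C2) follows by compactness.

Conversely, assume (C2). Choose $T_n\in\calA_n$ and a minimizer $(Q,Q')$ of \eqref{DEF_Er}, which may depend on $n$, with $\|T_n-Q_U\|=o(1)$. By rounding, choose $(\bu,\bu',\bv)$ whose joint type is within $O(1/n)$ of $Q(u,v)Q'(u'|v)$ and is supported inside its support. Alter $o(n)$ letters of $\bu$ and of $\bu'$ so that both have type $T_n$. Wherever $u_i$ was altered, choose $v_i$ anew so that $P(u_i,v_i)>0$. The pair $(\hat P_{\bu\bv},\hat P_{\bu'\bv})$ is now feasible in \eqref{B_types} and within $o(1)$ of $(Q,Q')$. Since $J$ is uniformly continuous on $\calQ$, we get $\Er\le E_n\le\Er+o(1)$, which proves the claim.

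By \eqref{B_finite} and Theorem \ref{Thm_identity}, if (C1) holds, then \eqref{MAIN} is equivalent to (C2). If (C1) fails, then for infinitely many $n$ all classes are labeled injectively with positive probability. For these $n$ we have $\Exp[\log\Pe(\calB_n)]=-\infty$, so \eqref{MAIN} fails. This proves the equivalence.

Under (C1) and (C2), the value of $\EE_{\mathrm r}$ is given by \eqref{B_chain}. Also, \eqref{B_lower}, \eqref{B_upper} and Markov's inequality show that $\Phi_n/4\le\Pe(\calB_n)\le n\Phi_n/\theta$ with probability $1-O(1/n)$, which gives the convergence in probability.

Finally, $n$-types that converge to a point of $\calA^+$ eventually belong to $\calA_n$, and by \eqref{TypeSize} their classes eventually have more sequences than bins. If $\calA^*$ meets the closure of $\calA^+$, this point can be chosen arbitrarily close to $\calA^*$, so both (C1) and (C2) hold. \qed

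\section*{Appendix C}
\renewcommand{\theequation}{C.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proof of Lemma \ref{Lem_count}}

Let $H>0$ be the empirical entropy of $\bu$, so that $M\le2e^{nH}$. Let a most frequent letter of $\bu$ occur $n-k$ times. Then $k\ge1$, $n-k\ge n/d\ge d$, and $|\calT(\bu)|\ge\binom nk\ge n$. It remains to show that $K|\calT(\bu)|e^{-nH}$ is at least a constant multiple of $n$.

Put $j=\min\{k,d\}$, and fix $j$ positions that do not carry the chosen letter. Swapping their contents with those of any $j$ positions that do carry it produces a neighbor, and different sets of positions produce different neighbors. Hence
\begin{align}
K\ge\binom{n-k}j\ge\left(\frac n{d^2}\right)^j.
\end{align}
If $k\ge d$, then $j=d$, and the result follows from \eqref{TypeSize}. If $k<d$, then
\begin{align}
nH\le(n-k)\log\frac n{n-k}+k\log n\le k\log(en),\qquad|\calT(\bu)|\ge\binom nk\ge\left(\frac nd\right)^k.
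\end{align}
Thus $|\calT(\bu)|e^{-nH}\ge(ed)^{-d}$, and the result follows from $K\ge n/d^2$. \qed

\section*{Appendix D}
\renewcommand{\theequation}{D.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proof of Theorem \ref{Thm_universal}}

We may assume that $\calA\ne\emptyset$. Let LD denote the GLD with $f(Q)=\Exp_Q[\log P(U,V)]$. This metric is real-valued because $P$ is strictly positive. For every code,
\begin{align}\label{D_chain}
\tfrac12\Pe^{\mathrm{LD}}\le\Pe^{\mathrm{MAP}}\le\Pe^{\mathrm{MCE}}\le2\Pe^{\mathrm{SCE}}.
\end{align}
The first inequality is known \cite{LCV}. It holds because LD samples from the true posterior $\pi$, and $1-\sum_i\pi_i^2\le2(1-\max_i\pi_i)$. The second is the optimality of MAP decoding. The third holds because an MCE error forces $Z\ge1$ for the SCE metric.

Theorems \ref{Thm_identity} and \ref{Thm_main} apply to both ends of \eqref{D_chain}. For LD, the choice $Q'=Q$ in \eqref{DEF_Er} gives $\Er\le\Emap$. For SCE, the inequality
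\begin{align}
-H_{Q'}(U|V)+[H_{Q'}(U|V)-H_Q(U|V)]_+\ge-H_Q(U|V)
\end{align}
gives $\Er\ge\Emap$. By \eqref{D_chain}, the limits \eqref{DEF_r} and \eqref{DEF_trc} therefore exist and equal $\Emap$ for all four decoders. \qed

\end{document}
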